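# Sharp Convergence Threshold of Truncated Importance Sampling in TD-Learning via Signed Bellman Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncated importance sampling (Truncated IS) controls the variance of multi-step off-policy temporal difference (TD) learning by clipping the whole product of importance sampling ratios. Its Bellman operator can have negative entries, so the usual contraction arguments do not apply, and Daley et al. (2023) left open the question of when it converges. In this paper, we show that TD-learning with Truncated IS converges for all Markov decision processes, discount factors, pairs of policies, and return lengths if and only if its trace parameter satisfies $\lambda\le 1/2$. The threshold is the same for every truncation level $\bar c\ge1$.

The main step is to prove that, for $\lambda\le1/2$, the signed operator is a $\sqrt\gamma$-contraction in a weighted $\ell_2$-norm, even though it may expand every weighted $\ell_\infty$-norm. This gives almost sure convergence and a finite-sample bound. For each $\lambda>1/2$, we construct an instance on which the iterates are almost surely unbounded.

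## 1 Introduction

Reinforcement learning algorithms repeatedly estimate the long-run reward of a policy, most often by TD-learning (Sutton, 1988). The available data usually come from a different policy. Multi-step returns must then be corrected by products of importance sampling ratios, whose variance can grow exponentially with the length of the return.

One remedy is to shrink each ratio separately, as in Tree-Backup (Precup et al., 2000), Retrace (Munos et al., 2016), and $V$-trace (Espeholt et al., 2018). These methods are well understood. The classical remedy in statistics is to clip the whole product (Ionides, 2008). In TD-learning, this means weighting the temporal difference observed $t$ steps ahead by

$$\beta_t=\lambda^t\min(\bar c,\rho_1\cdots\rho_t),$$

where $\rho_i$ are the one-step ratios, $\lambda\in[0,1]$ is the trace parameter, and $\bar c\ge1$ is the truncation level. Daley et al. (2023, Section 5.3) showed that this rule falls outside their convergence theory, and posed its precise convergence conditions as an open problem.

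### 1.1 Main Contributions

We determine exactly when TD-learning with Truncated IS is *safe*, meaning that it converges on every instance and for every return length.

**Convergence for $\lambda\le1/2$.** The Truncated IS operator is a contraction in a weighted $\ell_2$-norm with an explicit lower bound on the weights (Theorem 2.1). No closeness between the two policies is needed. Consequently, both the operator iteration and the stochastic algorithm converge, the latter with $\tilde{\mathcal O}(\epsilon^{-2})$ sample complexity (Theorem 2.2). To our knowledge, these are the first guarantees for Truncated IS with a fixed $\lambda>0$ that cover all policies and discount factors.

**Divergence for $\lambda>1/2$.** For every such $\lambda$ and all sufficiently long returns, there is an instance on which the algorithm diverges and no weighted $\ell_p$-norm is contracted (Theorem 3.1).

The threshold is therefore exact both for the learning algorithm and for the existence of a contracting weighted norm. For the synchronous operator iteration, we prove convergence when $\lambda\le1/2$ and give a divergent example at $\lambda=1$. We do not locate the threshold of that iteration.

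### 1.2 Signed Bellman Operators and Weighted Norms

Our starting point is an idea of Chen et al. (2021a). They express an off-policy algorithm through a generalized Bellman operator whose linear part is a substochastic matrix. They mix this matrix with the uniform one and take the stationary distribution of a dominating chain as weights. Jensen's inequality then gives a contraction in every weighted $\ell_p$-norm, while the mixing keeps the weights away from zero.

In their setting the operator is already an $\ell_\infty$-contraction, and the weights improve the rate. Here the weights are what proves convergence. Since our matrix has negative entries, two steps need new arguments: the stationary weights might be negative, and Jensen's inequality might fail.

We construct the weights along each trajectory, where they are positive if $\lambda\le1/2$. We then show that Jensen's inequality, although false on individual trajectories, holds after averaging over the next action. When $\lambda>1/2$ a weight can be negative, and this produces the divergent example.

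### 1.3 Related Literature

*Per-Decision Traces.* Munos et al. (2016) proved an $\ell_\infty$-contraction when every trace coefficient is at most the corresponding ratio. Chen et al. (2021a) obtained finite-sample bounds under a condition of the same kind.

*History-Dependent Traces.* Yu et al. (2018) studied history-dependent trace parameters. Daley et al. (2023) proved convergence of the evaluation operator when $\beta_t\le\beta_{t-1}\rho_t$. Daley et al. (2024) showed that this condition is not necessary, because small violations can leave the $\ell_\infty$ modulus below one. No argument in a weighted $\ell_\infty$-norm can give our result, for any $\lambda>0$ (Proposition 3.1). Daley et al. (2023) also gave a one-state example in which the Truncated IS matrix has $\ell_\infty$-norm above one. The iteration nevertheless converges in that example, as we explain in Section 3.3.

*Weighted Euclidean Norms.* Combining a stationary distribution with Jensen's inequality goes back to Tsitsiklis and Van Roy (1997). Our weights are also related to the emphatic weights of Sutton et al. (2016). The factor $\gamma/\sqrt\theta$ below has a counterpart for the one-step operator in Hallak et al. (2016). All of these arguments use non-negative matrices.

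### 1.4 Preliminaries

Consider a Markov decision process (MDP) with finite state and action spaces $\mathcal S$ and $\mathcal A$, rewards $\mathcal R(s,a)\in[0,1]$, and discount factor $\gamma\in(0,1)$. We write $x=(s,a)$, $X_k=(S_k,A_k)$, and $d=|\mathcal S||\mathcal A|$.

The target policy $\pi$ induces a transition matrix $P_\pi$ on state-action pairs. We wish to estimate $Q^\pi$, the fixed point of $\mathcal H_\pi(Q)=\mathcal R+\gamma P_\pi Q$, from a trajectory of a behavior policy $\pi_b$. Let $\rho(x)=\pi(a|s)/\pi_b(a|s)$ and $\rho_k=\rho(X_k)$.

For positive weights $\mu$ and $p\in[1,\infty)$, let $\|v\|_{\mu,p}=(\sum_x\mu(x)|v(x)|^p)^{1/p}$. A weighted $\ell_\infty$-norm has the form $\max_x\mu(x)|v(x)|$.

## 2 Convergence Analysis of Truncated IS

### 2.1 The Algorithm

**Algorithm 1** ($n$-Step TD-Learning with Truncated IS)

1. **Input:** $Q_0$, stepsizes $\{\alpha_k\}$, $\lambda\in[0,1]$, $\bar c\ge1$, $n\in\mathbb N$, and a trajectory $\{X_k\}$ of $\pi_b$.
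2. For $k=0,1,\dots$, and for $k\le i<k+n$, compute
$$\Delta_{k,i}=\mathcal R(X_i)+\gamma\sum_a\pi(a|S_{i+1})Q_k(S_{i+1},a)-Q_k(X_i).$$
3. Leave all entries other than $X_k$ unchanged, and set
$$Q_{k+1}(X_k)=Q_k(X_k)+\alpha_k\sum_{t=0}^{n-1}(\gamma\lambda)^t\min(\bar c,\rho_{k+1}\cdots\rho_{k+t})\,\Delta_{k,k+t}.$$

Empty products and $0^0$ equal one.

**Assumption 2.1.** Every action has positive probability under $\pi_b$, and the state chain induced by $\pi_b$ is irreducible and aperiodic.

An *instance* consists of an MDP, a discount factor, and two policies satisfying this assumption. Let $\kappa$ be the stationary distribution of $\{X_k\}$ under $\pi_b$, and set $\mathcal K=\operatorname{diag}(\kappa)$ and $\omega=\kappa_{\min}(1-\gamma)$. We call deterministic stepsizes *diminishing* if they are positive and non-increasing, with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.

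### 2.2 Identifying the Signed Bellman Operator

Define

$$[\mathcal Tv](x)=\sum_{t<n}\gamma^t\,\mathbb E_{\pi_b}[\beta_tv(X_t)\mid X_0=x].$$

The generalized Bellman operator of Algorithm 1 and its asynchronous version are

$$\mathcal B(Q)=Q+\mathcal T(\mathcal H_\pi(Q)-Q),\qquad \tilde{\mathcal B}(Q)=(I-\mathcal K)Q+\mathcal K\mathcal B(Q).$$

For these operators we also allow $n=\infty$. The operator considered by Daley et al. (2023) has $n=\infty$ and $\bar c=1$.

It is convenient to work under the target policy. On pairs with $\pi(a|s)>0$, let $\ell(x)=1/\rho(x)$, and write $\ell_j=\ell(X_j)$. With $\mathcal F_j$ denoting the history up to $X_j$,

$$\mathbb E_\pi[\ell_{j+1}\mid\mathcal F_j]\le1.\tag{1}$$

Put $h_t=\lambda^t\mathbb I\{t<n\}$. For $i\le j$, define

$$\sigma_{ij}=\bar c\,\ell_{i+1}\cdots\ell_j,\qquad w_{ij}=h_{j-i}\min(1,\sigma_{ij}).$$

In particular, $w_{jj}=1$.

**Proposition 2.1.** *We have $\mathcal B(Q)-Q^\pi=Z(Q-Q^\pi)$, where $Z=I-\mathcal T(I-\gamma P_\pi)$. Moreover, $Z=Z(\gamma)$, where for complex $|z|<1$,*

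$$[Z(z)v](x)=\sum_{t\ge1}z^t\,\mathbb E_\pi\big[(w_{0,t-1}-w_{0t})\,v(X_t)\mid X_0=x\big].\tag{2}$$

The proof is in Appendix A.1. The condition $\beta_t\le\beta_{t-1}\rho_t$ says that $w_{0t}$ is non-increasing in $t$, which would make $Z$ non-negative. Truncated IS violates it: while the product of ratios stays above $\bar c$, we have $\beta_t/\beta_{t-1}=\lambda$ however small $\rho_t$ is.

### 2.3 Establishing the Contraction Property

**Theorem 2.1.** *Let $\lambda\le1/2$, $\bar c\ge1$, and $n\in\mathbb N\cup\{\infty\}$. The following hold on every instance.*

1. *For each $\theta\in(\gamma^2,1)$, there is a probability vector $\mu$ with $\mu_{\min}\ge(1-\theta)/d$ such that $\mathcal B$ is a contraction in $\|\cdot\|_{\mu,2}$ with factor $\gamma/\sqrt\theta$.*
2. *There is a probability vector $\nu$ with $\nu_{\min}\ge\omega/d$ such that $\tilde{\mathcal B}$ is a contraction in $\|\cdot\|_{\nu,2}$ with factor $\sqrt{1-\omega}$.*

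The choice $\theta=\gamma$ gives the factor $\sqrt\gamma$. Letting $\theta\uparrow1$ shows that the spectral radius of $Z$ is at most $\gamma$. Thus $\mathcal B^k(Q)\to Q^\pi$ for every $Q$, with the same bound on the asymptotic rate as for the one-step operator.

### 2.4 Proof of Theorem 2.1

Let $X_0$ be uniform on $\mathcal S\times\mathcal A$, and let the trajectory follow $\pi$. All expectations in this subsection and in Section 4 refer to this law. Define

$$m_0=1,\qquad m_j=1-\sum_{i<j}m_iw_{ij},\qquad y_{ij}=m_i(w_{i,j-1}-w_{ij})\quad(i<j).$$

The variable $m_j$ is $\mathcal F_j$-measurable. We view $y_{ij}$ as a signed flow from time $i$ to time $j$. The next result, proved in Appendix A.2, says that this flow is conserved.

**Proposition 2.2.** *Let $\lambda\le1/2$. On every trajectory, $0<m_j\le1$ and $|y_{ij}|\le2^{1-(j-i)}$. In addition,*

$$\sum_{j>i}y_{ij}=m_i\quad(i\ge0),\qquad \sum_{i<j}y_{ij}=m_j\quad(j\ge1).$$

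The numbers $y_{ij}/m_j$, for $i<j$, therefore sum to one, although some may be negative. They still satisfy Jensen's inequality on average.

**Proposition 2.3.** *Let $\lambda\le1/2$. For any $j\ge0$ and any complex $\mathcal F_j$-measurable $u_0,\dots,u_j$,*

$$\mathbb E\left[\frac1{m_{j+1}}\Big|\sum_{i\le j}y_{i,j+1}u_i\Big|^2\;\middle|\;\mathcal F_j\right]\le\mathbb E\left[\sum_{i\le j}y_{i,j+1}|u_i|^2\;\middle|\;\mathcal F_j\right].$$

We prove Proposition 2.3 in Section 4, and now deduce the theorem.

*Part (1).* Define

$$\bar\mu(x)=\sum_{j\ge0}\theta^j\,\mathbb E[m_j\mathbb I\{X_j=x\}].$$

The term $j=0$ gives $\bar\mu(x)\ge1/d$, and the total mass is at most $1/(1-\theta)$. Hence the normalization $\mu$ of $\bar\mu$ satisfies the required lower bound. Proposition 2.2 also gives $\bar\mu^\top=\bar\mu^\top Z(\theta)+\mathbf 1^\top/d$, so $\bar\mu$ is a stationary measure of the signed matrix with uniform restarts.

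Fix real vectors $u,v$, and let $\varphi(z)=\sum_x\bar\mu(x)u(x)[Z(z)v](x)$. If $|z|^2=\theta$, then $\theta^iz^{j-i}=\bar z^{\,i}z^j$. The Markov property at time $i$ therefore gives

$$\varphi(z)=\sum_{j\ge1}\mathbb E\Big[z^jv(X_j)\sum_{i<j}y_{ij}\,\bar z^{\,i}u(X_i)\Big].$$

Applying the Cauchy–Schwarz inequality, Proposition 2.3, and Proposition 2.2 in turn, we obtain

$$\begin{aligned}
|\varphi(z)|^2&\le\|v\|_{\bar\mu,2}^2\sum_{j\ge1}\mathbb E\Big[\frac1{m_j}\Big|\sum_{i<j}y_{ij}\,\bar z^{\,i}u(X_i)\Big|^2\Big]\\
&\le\|v\|_{\bar\mu,2}^2\sum_{j\ge1}\sum_{i<j}\theta^i\,\mathbb E[y_{ij}u(X_i)^2]\\
&=\|v\|_{\bar\mu,2}^2\,\|u\|_{\bar\mu,2}^2.
\end{aligned}$$

The bound on $|y_{ij}|$ justifies the changes in the order of summation.

The function $\varphi$ is analytic in the unit disc and vanishes at zero. Schwarz's lemma on the disc of radius $\sqrt\theta$ yields

$$|\varphi(\gamma)|\le\frac{\gamma}{\sqrt\theta}\,\|u\|_{\bar\mu,2}\|v\|_{\bar\mu,2}.$$

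Taking $u=Zv$ proves Part (1).

*Part (2).* The linear part of $\tilde{\mathcal B}$ is $\tilde Z=I-\mathcal K+\mathcal KZ$. For any positive weights $\mu$ and $p\in[1,\infty)$, convexity in each coordinate gives

$$\|\tilde Zv\|_{\mu/\kappa,p}^p\le\|v\|_{\mu/\kappa,p}^p-\|v\|_{\mu,p}^p+\|Zv\|_{\mu,p}^p.\tag{3}$$

Take $p=2$ and the weights of Part (1) with $\theta=\gamma$. Since $\|v\|_{\mu,2}^2\ge\kappa_{\min}\|v\|_{\mu/\kappa,2}^2$, the right side is at most $(1-\omega)\|v\|_{\mu/\kappa,2}^2$. The normalization $\nu$ of $\mu/\kappa$ satisfies $\nu_{\min}\ge\kappa_{\min}\mu_{\min}\ge\omega/d$. ∎

### 2.5 Finite-Sample Convergence Guarantees

Let $t_\alpha$ be the mixing time of the chain $Y_k=(X_k,\dots,X_{k+n})$ to total variation distance $\alpha$. By Assumption 2.1, $t_\alpha\le n+1+L(1+\log(1/\alpha))$, where $L$ depends only on the state chain. Below, $c_1$ and $c_2$ are numerical constants specified in Appendix A.3.

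**Theorem 2.2.** *Run Algorithm 1 on any instance with $\lambda\le1/2$.*

1. *With diminishing stepsizes, $Q_k\to Q^\pi$ almost surely.*
2. *With a constant stepsize satisfying $\alpha t_\alpha\le c_1\omega^2/(\bar c^2d)$, we have for all $k\ge t_\alpha$*
$$\mathbb E\|Q_k-Q^\pi\|_\infty^2\le\frac{\zeta d}{\omega}\Big(1-\frac{\omega\alpha}2\Big)^{k-t_\alpha}+\frac{c_2\bar c^2d}{\omega^2(1-\gamma)^2}\,\alpha t_\alpha,$$
*where $\zeta=(2\|Q_0-Q^\pi\|_\infty+(1-\gamma)^{-1})^2$.*

The first term reflects the initial error and the second reflects sampling noise. Making each at most $\epsilon^2/2$ gives the sample complexity.

**Corollary 2.1.** *For $\lambda\le1/2$ and $\epsilon\in(0,1)$, the number of samples sufficient for $\mathbb E\|Q_k-Q^\pi\|_\infty\le\epsilon$ is*

$$\tilde{\mathcal O}\left(\frac{(n+L)\,\bar c^2d}{\epsilon^2\,\omega^3(1-\gamma)^2}\right).$$

The bound has no exponential dependence on $n$. It contains a factor $d/\omega$ from converting the weighted $\ell_2$-norm to the $\ell_\infty$-norm, and we do not claim that this factor is necessary.

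## 3 Sharpness of the Results

The proofs for this section are in Appendix B.

### 3.1 Divergence Above the Threshold

**Theorem 3.1.** *Let $\lambda\in(1/2,1]$ and $\bar c\ge1$, and let $n\in\mathbb N\cup\{\infty\}$ satisfy $\sum_{1\le t<n}\lambda^t>1$. There is an instance with deterministic transitions and zero rewards on which the following hold.*

1. *The matrix $Z$ has norm greater than one in every weighted $\ell_p$-norm, for every $p\in[1,\infty]$.*
2. *Suppose $n<\infty$ and the stepsizes are diminishing, with $\alpha_0<1/(2n\bar c)$. For Lebesgue-almost every $Q_0$, Algorithm 1 satisfies $\sup_k\|Q_k\|_\infty=\infty$ almost surely.*

For any $\lambda>1/2$, the condition on $n$ holds once $n$ is large. Together with Theorem 2.2, this gives the threshold.

**Corollary 3.1.** *Fix $\bar c\ge1$. Algorithm 1 with diminishing stepsizes converges almost surely to $Q^\pi$ for every instance, every $n$, and every $Q_0$ if and only if $\lambda\le1/2$.*

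The example has a run of very large ratios followed by one very small ratio. During the run, $m_j\approx1$. At its end, $m_j\approx1-\lambda-\lambda^2-\cdots<0$. If the corresponding entry is updated rarely enough, this negative weight makes the mean dynamics unstable.

### 3.2 Failure of Maximum-Norm Arguments

Even below the threshold, an $\ell_\infty$-contraction is unavailable.

**Proposition 3.1.** *For every $\lambda\in(0,1/2]$, $\bar c\ge1$, and $n\ge3$, there is a three-state instance on which $Z$ has norm greater than one in every weighted $\ell_\infty$-norm.*

### 3.3 The Synchronous Iteration

In a one-state MDP, all rows of $Z$ are equal. Its only possible nonzero eigenvalue is then the row sum

$$1-(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E_\pi[w_{0t}]\in[0,\gamma].$$

Hence the iteration $Q\mapsto\mathcal B(Q)$ converges in the example of Daley et al. (2023). Their conclusion that it can diverge is nevertheless correct.

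**Proposition 3.2.** *For $\lambda=\bar c=1$ and $n\ge4$, there is an instance on which the spectral radius of $Z$ exceeds one.*

## 4 Proof of Proposition 2.3

We bound the gap in Jensen's inequality from below by an affine function of $\ell_{j+1}$, and then use (1). To do so, we first limit how much negative flow a single step can create.

Let $q_{ij}=m_ih_{j-i}$. By the definitions and Proposition 2.2,

$$q_{jj}=m_j,\qquad 0\le q_{i,j+1}\le\tfrac12q_{ij},\qquad\sum_{i\le j}q_{ij}\min(1,\sigma_{ij})=1.\tag{4}$$

Define $f(r)=r$ for $0\le r\le1$ and $f(r)=r/(2r-1)$ for $r\ge1$. Then $f(r)\le\min(1,r)$, and $f$ is decreasing on $[1,\infty)$.

**Lemma 4.1.** *For all $j\ge0$ and $r>0$, we have $G_j(r):=\sum_{i<j}q_{ij}f(r\sigma_{ij})\le1/2$.*

*Proof.* Let $F_j(r)=G_j(r)+m_jf(r\bar c)$ be the same sum over $i\le j$. We have $G_0=0$ and $G_{j+1}(r)\le\frac12F_j(r\ell_{j+1})$. By induction, it suffices to show that $G_j\le1/2$ implies $F_j\le1$.

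If $r\le1$, then $f(r\sigma)\le\min(1,\sigma)$, and (4) gives $F_j(r)\le1$.

If $r>1$, then $f(r\sigma)\le r\min(1,\sigma)$, so (4) gives $G_j(r)\le r(1-m_j)$. Also $f(r\bar c)\le f(r)$. Therefore

$$F_j(r)\le G_j(r)+\Big(1-\frac{G_j(r)}r\Big)\frac r{2r-1}=\frac{r+2(r-1)G_j(r)}{2r-1}\le1.\qquad∎$$

We now prove the proposition. By separating real and imaginary parts, we may assume that the $u_i$ are real. Fix the trajectory up to time $j$, and abbreviate

$$\ell=\ell_{j+1},\quad y_i=y_{i,j+1},\quad q_i=q_{ij},\quad\sigma_i=\sigma_{ij},$$

$$p_i=q_i\min(1,\sigma_i),\qquad\hat p_i=q_i\min(1,\ell\sigma_i).$$

By (4), $p$ is a probability vector and $y_i\ge p_i-\hat p_i/2$. Indices with $q_i=0$ contribute nothing, so we discard them.

Since $\sum_iy_i=m_{j+1}>0$, the gap in Jensen's inequality is

$$J:=\sum_iy_iu_i^2-\frac{(\sum_iy_iu_i)^2}{m_{j+1}}=\min_{\xi\in\mathbb R}\sum_iy_i(u_i-\xi)^2.$$

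Adding a constant to all $u_i$ does not change $J$, so we may assume $\sum_ip_iu_i=0$. Define

$$\mathcal I=\{i:\sigma_i<1\},\qquad V=\sum_{i\in\mathcal I}p_iu_i^2.$$

Note that $j\notin\mathcal I$, because $\sigma_j=\bar c\ge1$. We claim that, for every $\xi$,

$$\sum_iy_i(u_i-\xi)^2\ge(1-\ell)V.\tag{5}$$

As $V$ is non-negative and $\mathcal F_j$-measurable, (5) and (1) give $\mathbb E[J\mid\mathcal F_j]\ge0$, which is the proposition.

*Case 1: $\ell\le1$.* For $i\in\mathcal I$, we have $\hat p_i=\ell p_i$ and hence $y_i\ge(1-\ell)p_i$. For $i\notin\mathcal I$, we have $y_i\ge p_i/2\ge(1-\ell)p_i/2$.

Let $g=\sum_{\mathcal I}p_iu_i=-\sum_{\mathcal I^c}p_iu_i$. The Cauchy–Schwarz inequality gives $g^2\le\sum_{\mathcal I^c}p_iu_i^2$. Thus

$$\begin{aligned}
\sum_{\mathcal I}p_i(u_i-\xi)^2+\frac12\sum_{\mathcal I^c}p_i(u_i-\xi)^2
&=V+\frac12\sum_{\mathcal I^c}p_iu_i^2-g\xi+\frac{1+\sum_{\mathcal I}p_i}2\,\xi^2\\
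&\ge V+\frac12(g-\xi)^2.
\end{aligned}$$

Multiplying by $1-\ell$ proves (5).

*Case 2: $\ell>1$.* Now $p_i\le\hat p_i\le\ell p_i$, and $\hat p_i=p_i$ outside $\mathcal I$. Using $2y_i\ge p_i-(\hat p_i-p_i)$ and $\sum_ip_i(u_i-\xi)^2\ge V+\xi^2$, we get

$$2\sum_iy_i(u_i-\xi)^2+2(\ell-1)V\ge\xi^2+\sum_{i\in\mathcal I}\big[D_iu_i^2-E_i(u_i-\xi)^2\big],\tag{6}$$

where $D_i=(2\ell-1)p_i$ and $E_i=\hat p_i-p_i$.

Since $D_i>E_i\ge0$, the minimum of the $i$-th bracket over $u_i$ is $-\xi^2D_iE_i/(D_i-E_i)$. For $i\in\mathcal I$ we have $p_i=q_i\sigma_i$, and so

$$\frac{D_iE_i}{D_i-E_i}\le\frac{2\ell p_i\hat p_i}{2\ell p_i-\hat p_i}=2q_if(\ell\sigma_i).$$

The right side of (6) is therefore at least $\xi^2(1-2G_j(\ell))$, which is non-negative by Lemma 4.1. This proves (5). ∎

## 5 Conclusion

TD-learning with Truncated IS is safe exactly when $\lambda\le1/2$, whatever the truncation level $\bar c\ge1$. Both directions follow from the stationary weights of its signed Bellman operator. Up to the threshold, they are positive and define a contracting Euclidean norm. Beyond it, one of them can be negative, and the algorithm can diverge. The exact threshold of the synchronous iteration and the optimal sample complexity remain open.

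## Appendix A Technical Details in Section 2

### A.1 Proof of Proposition 2.1

Paths with $\rho_1\cdots\rho_t=0$ have $\beta_t=0$. On all other paths, $\beta_t=w_{0t}\rho_1\cdots\rho_t$ for $t<n$. Changing measure from $\pi_b$ to $\pi$ gives

$$[\mathcal Tv](x)=\sum_{t\ge0}\gamma^t\,\mathbb E_\pi[w_{0t}v(X_t)\mid X_0=x].\tag{7}$$

The first assertion follows from $\mathcal H_\pi(Q)-Q=-(I-\gamma P_\pi)(Q-Q^\pi)$. By the Markov property,

$$[Zv](x)=v(x)-\sum_{t\ge0}\gamma^t\,\mathbb E_\pi\big[w_{0t}(v(X_t)-\gamma v(X_{t+1}))\mid X_0=x\big].$$

Collecting the coefficient of each $v(X_t)$, with $w_{00}=1$, gives (2). ∎

### A.2 Proof of Proposition 2.2

We have $0\le w_{ij}\le2^{-(j-i)}$. If $m_i\in(0,1]$ for all $i<j$, then

$$1\ge m_j\ge1-\sum_{t=1}^j2^{-t}>0.$$

This proves the bounds on $m_j$ by induction, and the bound on $y_{ij}$ follows. The sum $\sum_{j>i}y_{ij}$ telescopes to $m_i$. Finally,

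$$\sum_{i<j}y_{ij}=\sum_{i\le j-1}m_iw_{i,j-1}-\sum_{i<j}m_iw_{ij}=1-(1-m_j).\qquad∎$$

### A.3 Proof of Theorem 2.2

With $e_k=Q_k-Q^\pi$, Algorithm 1 takes the form

$$e_{k+1}=e_k-\alpha_k\big(A(Y_k)e_k-b(Y_k)\big).\tag{8}$$

Here $\{Y_k\}$ is irreducible and aperiodic on the finite set of feasible paths. The stationary means of $A$ and $b$ are $\bar A=\mathcal K(I-Z)=I-\tilde Z$ and zero. The update also gives

$$\|A(y)\|_\infty\le2\bar c\sum_{t<n}\lambda^t,\qquad\|b(y)\|_\infty\le\frac{\bar c}{1-\gamma}\sum_{t<n}\lambda^t.\tag{9}$$

The following lemma is a linear case of the method of Kushner and Clark (1978). We include a proof because we need both directions.

**Lemma A.1.** *Consider (8) with diminishing stepsizes.*

1. *If all eigenvalues of $\bar A$ have positive real part, then $e_k\to0$ almost surely.*
2. *Suppose that $b\equiv0$, all matrices $I-\alpha_kA(y)$ are invertible, and $\bar A$ has an eigenvalue with negative real part. Then, for almost every $e_0$, the sequence is almost surely unbounded.*

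*Proof.* Let $g$ have stationary mean zero, and write $g=\phi-P_Y\phi$, where $P_Y$ is the transition matrix of $\{Y_k\}$. Then

$$\sum_k\alpha_kg(Y_k)=\sum_k\alpha_k\big(\phi(Y_{k+1})-P_Y\phi(Y_k)\big)+\sum_k\alpha_k\big(\phi(Y_k)-\phi(Y_{k+1})\big).$$

The first series is an $L^2$-bounded martingale, and the second converges by Dirichlet's test. Thus $\sum_k\alpha_k(A(Y_k)-\bar A)$ and $\sum_k\alpha_kb(Y_k)$ converge almost surely. Fix a trajectory on which they do.

Divide time into consecutive blocks, ending each block when its stepsizes first sum to at least one. If a block starts from $e$, its iterates have size and total variation $O(1+\|e\|)$. Summation by parts then shows that the partial sums of $\alpha_k[(A(Y_k)-\bar A)e_k-b(Y_k)]$ within block $i$ are $o(1)(1+\|e\|)$ as $i\to\infty$.

By Gronwall's inequality, the iterates in block $i$ follow $\dot e=-\bar Ae$ up to an error of the same order, uniformly in $e$. In particular, the block acts as an affine map $e\mapsto M_ie+r_i$, where $M_i\to M=\exp(-\bar A)$ and $r_i\to0$.

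In Part (1), $M$ is a contraction in some norm, and convergence follows.

In Part (2), $M$ has an eigenvalue outside the unit circle. Choose an $M$-invariant decomposition $e=e^++e^-$ with a nontrivial expanding part, together with norms and constants $\tau_2>\tau_1>1$, such that

$$\|Me^+\|\ge\tau_2\|e^+\|,\qquad\|Me^-\|\le\tau_1\|e^-\|.$$

For large $i$, the matrix $M_i$ preserves the cone $\{\|e^-\|\le\|e^+\|\}$. On this cone it multiplies $\|e^+\|$ by at least $(\tau_1+\tau_2)/2$. Since the earlier updates are invertible, some $e_0$ has an unbounded orbit. The initial points with bounded orbits therefore form a proper subspace, which has measure zero. Fubini's theorem completes the proof. ∎

*Part (1) of Theorem 2.2.* By Theorem 2.1, the spectral radius of $\tilde Z=I-\bar A$ is less than one. Lemma A.1(1) applies.

*Part (2).* We use the following special case of Theorem 2.1 of Chen et al. (2021b), as restated in Appendix A.6 of Chen et al. (2021a).

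> Let $\|\cdot\|$ be a weighted $\ell_2$-norm, and let $e_{k+1}=e_k+\alpha(F(e_k,Y_k)-e_k)$, where $\{Y_k\}$ is a finite irreducible aperiodic chain with mixing time $t_\alpha$. Suppose each $F(\cdot,y)$ is $a_1$-Lipschitz, $\|F(0,y)\|\le b_1$, and the stationary mean of $F$ is a $\gamma_c$-contraction with fixed point zero. If $\alpha t_\alpha\le(1-\gamma_c)/(456(a_1+1)^2)$, then for $k\ge t_\alpha$,
> $$\mathbb E\|e_k\|^2\le\Big(2\|e_0\|+\frac{b_1}{a_1+1}\Big)^2\big(1-(1-\gamma_c)\alpha\big)^{k-t_\alpha}+\frac{456\,b_1^2}{1-\gamma_c}\,\alpha t_\alpha.$$

Take $F(e,y)=e-A(y)e+b(y)$ and the norm $\|\cdot\|_{\nu,2}$ of Theorem 2.1. This norm satisfies

$$\sqrt{\omega/d}\,\|e\|_\infty\le\|e\|_{\nu,2}\le\|e\|_\infty.$$

By (9) and Theorem 2.1, we may choose

$$\gamma_c=1-\omega/2,\qquad a_1+1=6\bar c\sqrt{d/\omega},\qquad b_1=2\bar c/(1-\gamma).$$

Substituting these values and converting to the $\ell_\infty$-norm gives the claim, with $c_1=1/32832$ and $c_2=3648$. ∎

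## Appendix B Technical Details in Section 3

We use two observations throughout. First, let $\Omega$ be the set of pairs with $\pi(a|s)>0$. The columns of $Z$ outside $\Omega$ vanish. Hence every eigenvalue of the $\Omega$-block of $Z$, or of $\mathcal K(I-Z)$, is an eigenvalue of the full matrix. We work with these blocks.

Second, formulas (2) and (7) remain meaningful when $\ell(x)=0$ for some $x$, and for $\gamma<1$ they are continuous in $\pi_b$. We may therefore compute with some behavior probabilities equal to zero, and then make those probabilities slightly positive.

### B.1 Proof of Theorem 3.1

**Step 1: A family of instances.** Choose a finite $k\le n$ with $\sum_{t=1}^{k-1}\lambda^t>1$. Necessarily $k\ge3$. The states are $1,\dots,k$, the actions are $\mathsf a$ and $\mathsf b$, and all rewards are zero. In a state $i<k$, action $\mathsf a$ moves to $i+1$ and action $\mathsf b$ stays at $i$. In state $k$, both actions move to state $1$.

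For $\varepsilon\in(0,1/2]$, put $\eta=\varepsilon^k$ and

$$\pi(\mathsf a|i)=1\ \ (i<k),\qquad\pi(\mathsf b|k)=\eta,$$

$$\pi_b(\mathsf a|1)=\varepsilon_0,\qquad\pi_b(\mathsf a|i)=\varepsilon\ \ (i\ge2).$$

Assumption 2.1 holds for $\varepsilon_0\in(0,1)$. The set $\Omega$ consists of $x_i=(i,\mathsf a)$ for $1\le i\le k$, and $x_*=(k,\mathsf b)$. We have $\ell(x_1)=\varepsilon_0$, $\ell(x_i)=\varepsilon$ for $1<i<k$, and $\ell(x_*)=(1-\varepsilon)/\eta\ge\varepsilon^{1-k}$.

**Step 2: A negative diagonal entry of $(I-Z)^{-1}$.** Set $\varepsilon_0=0$, so that every trace ends on entering $x_1$. By (7), $\mathcal T$ is upper triangular with unit diagonal in the order $x_1,\dots,x_k,x_*$. Its last two rows are rows of the identity. With $\psi_t=\lambda^t\min(1,\bar c\varepsilon^t)$,

$$\mathcal T(x_i,x_j)=\gamma^{j-i}\psi_{j-i}\quad(i\le j<k),\qquad\mathcal T(x_i,x_*)=\eta(\gamma\lambda)^{k-i}\quad(i<k).$$

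Let $g^\top$ be the row of $(I-\gamma P_\pi)^{-1}$ indexed by $x_*$. Under $\pi$ the states cycle with period $k$, so

$$g(x_i)=\frac{\gamma^i}{1-\gamma^k}\quad(i<k),\qquad g(x_*)=1+\frac{\eta\gamma^k}{1-\gamma^k}.$$

The corresponding row $v^\top$ of $(I-Z)^{-1}=(I-\gamma P_\pi)^{-1}\mathcal T^{-1}$ solves $v^\top\mathcal T=g^\top$. Its first $k-1$ entries are $v(x_i)=\gamma^i\hat m_i/(1-\gamma^k)$, where $\sum_{i\le j}\hat m_i\psi_{j-i}=1$ for each $j<k$. The last column then gives

$$(I-Z)^{-1}(x_*,x_*)=1+\frac{\eta\gamma^k}{1-\gamma^k}\Big(1-\sum_{i<k}\hat m_i\lambda^{k-i}\Big).\tag{10}$$

As $\varepsilon\to0$, each $\hat m_i$ tends to one. Fix $\varepsilon$ so that the expression in parentheses is negative. Next fix $\gamma<1$ so that (10) is negative. Finally, fix $\varepsilon_0>0$ so small that $I-Z$ remains invertible and this diagonal entry remains negative.

**Step 3: Slowing one coordinate.** A negative diagonal entry of the inverse is a classical obstruction to stability under diagonal scaling (see Cross, 1978). We realize the required scaling inside the MDP.

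Replace $\mathsf b$ by $N$ identical copies, each receiving a $1/N$ share of its probability under both policies. The ratios and the state chain are unchanged. Vectors that agree on all copies of $x_*$ form an invariant subspace of the new $\Omega$-block of $\bar A$.

On this subspace, $\bar A$ acts as $\mathcal K_N(I-Z)$. Here $Z$ is the matrix from Step 2, and $\mathcal K_N$ is the original $\mathcal K$ with its $x_*$ entry divided by $N$. The trace of the inverse is

$$\sum_{i=1}^k\frac{(I-Z)^{-1}(x_i,x_i)}{\kappa(x_i)}+N\,\frac{(I-Z)^{-1}(x_*,x_*)}{\kappa(x_*)},$$

which is negative for large $N$. On the resulting instance, $\bar A$ therefore has an eigenvalue with negative real part.

**Step 4: Consequences.** On this instance, $\tilde Z=I-\bar A$ has spectral radius greater than one. If $Z$ were non-expansive in some $\|\cdot\|_{\mu,p}$ with $p<\infty$, then (3) would make $\tilde Z$ non-expansive, a contradiction. The same holds for a weighted $\ell_\infty$-norm, since each entry of $\tilde Zv$ is a convex combination of the corresponding entries of $v$ and $Zv$. This proves Part (1).

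For Part (2), zero rewards give $b\equiv0$. By (9), $\alpha_k\|A(y)\|_\infty<1$, so every update matrix is invertible. Lemma A.1(2) applies. ∎

### B.2 Proof of Proposition 3.1

Use the MDP and policies of Step 1 with $k=3$ and $\varepsilon<\lambda/\bar c$. First take $\varepsilon_0=0$. The sum in (2) is then finite, so we may evaluate it at $\gamma=1$, where every row of $Z$ sums to one. Moreover,

$$Z(x_1,x_*)=\eta(\lambda\bar c\varepsilon-\lambda^2)<0.$$

Let $|Z|$ be the entrywise absolute value. Its row sums are at least one, and its $x_1$ row sum exceeds one. Its $\Omega$-block is irreducible, since $Z$ is positive on each one-step transition of $\pi$. By the Perron–Frobenius theorem, the spectral radius of $|Z|$ exceeds one.

This persists for $\gamma<1$ close to one, and then for small $\varepsilon_0>0$. In every weighted $\ell_\infty$-norm, $Z$ and $|Z|$ have the same induced norm, which is at least that spectral radius. ∎

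### B.3 Proof of Proposition 3.2

Let $\pi$ follow a cycle of pairs $x_0\to x_1\to\cdots\to x_7\to x_0$. At the state of $x_2$, it chooses a second action with probability $r$. We denote that pair by $x'_1$. It starts a detour

$$x'_1\to x'_2\to x'_3\to x'_4\to x_3$$

through three new states. At every other state, the second action is a self-loop that $\pi$ never takes.

Choose $\pi_b$ so that $\ell(x_1)=\ell(x'_2)=r$, $\ell(x'_1)=1/r$, and $\ell=0$ on the rest of $\Omega$. The sum in (2) is finite, and at $\gamma=1$ it gives

$$\begin{aligned}
[Zv](x_0)&=(1-r)v(x_1)+r(1-r)\big(v(x_2)-v(x'_1)+v(x'_2)\big)+r^2v(x'_3),\\
[Zv](x_1)&=(1-r)v(x_2)+rv(x'_3),\\
[Zv](x'_1)&=(1-r)v(x'_2)+rv(x'_3).
\end{aligned}$$

At each remaining pair of $\Omega$, $Zv$ is the value of $v$ at the successor.

We solve $v=zZv$ with $v(x_2)=1$. Working backwards gives $v(x'_4)=1$, $v(x'_3)=z$, $v(x'_2)=z^2$, $v(x'_1)=z^3+O(r)$, and $v(x_1)=z(1-r+rz)$. Therefore

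$$v(x_0)=z^2\big(1+r\chi(z)+O(r^2)\big),\qquad\chi(z)=z^{-1}-2+2z-z^2.$$

The cycle closes exactly when $z^6v(x_0)=1$. This is a polynomial equation in $(z,r)$, and at $r=0$ it has the simple root $z_0=e^{\mathrm i\pi/4}$. By the implicit function theorem, it has a root

$$z(r)=z_0\big(1-r\chi(z_0)/8+O(r^2)\big).$$

Since $\operatorname{Re}\chi(z_0)=3/\sqrt2-2>0$, we have $|z(r)|<1$ for small $r>0$. Thus $1/z(r)$ is an eigenvalue of $Z$ outside the unit circle.

Such an eigenvalue persists when we take $\gamma<1$ close to one and then make all behavior probabilities positive. The resulting state chain is irreducible, and its self-loops make it aperiodic. ∎
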